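# Unclaimed Prizes: The Inefficiency of Stable Outcomes in $k$-Prize Weighted Voting Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $k$-prize weighted voting game, coalitions are ranked by weight and paid by rank, so prize money is lost whenever fewer than $k$ coalitions form. We bound the worst-case ratio between the money available and the money claimed in a stable outcome. If a deviation may consist of up to $d\le k$ coalitions, all of which must gain, this ratio is $\ln(k/d)$ up to an additive constant. Choosing the best stable outcome improves the worst case by at most a constant factor: we construct games that have stable outcomes, all of which have ratio $\Omega(\log(k/d))$. With no limit on the number of deviating coalitions, the ratio is at most $5$. It can still approach $2$, even for the best stable outcome and under a stability concept that guarantees Pareto optimality. All results hold for every tie-breaking order.

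## 1 Introduction

The $k$-prize weighted voting games of Lee et al. [12] model competition between alliances. Players with positive weights form coalitions, the heaviest coalition shares the first prize, the next heaviest shares the second, and so on. Merging helps a group to climb the ranking, but it also reduces the number of coalitions and can leave the lower prizes without a winner.

Lee et al. study this conflict for four kinds of deviation. They give a three-player outcome that resists single-coalition deviations (SCDs) and multi-coalition deviations (MCDs), yet claims only three quarters of the prize money. They then prove that an outcome is Pareto-optimal if it resists weak multi-coalition deviations (wMCDs), or deviations with transfers between coalitions (MCDTs). These results do not say how large the loss can be, whether a different stable outcome would avoid it, or whether wMCD-stable outcomes also maximise welfare.

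We address all three questions. SCD-stable outcomes can lose a factor of $\ln k$, up to an additive error of $1$. There are games with a non-empty SCD-core in which *every* stable outcome loses a factor of $\Omega(\log k)$. Collusion between deviating coalitions reduces the loss to a constant, and we determine how it falls with the number $d$ of coalitions allowed to collude. Finally, wMCD-stability cannot guarantee any fixed fraction of the optimal welfare above one half. Table 1 collects the bounds.

**Table 1.** Worst-case ratio of available to claimed prize money, over games with $k$ prizes and a non-empty core. Here $1\le d\le k$. The last row is implicit in [12].

| Concept | Worst stable outcome | Best stable outcome |
|---|---|---|
| SCD | between $\ln k-1$ and $\ln k+1$ | $\Theta(1+\log k)$ |
| MCD with at most $d$ coalitions | between $\ln\frac kd-1$ and $\ln\frac kd+5$ | $\Theta(1+\log\frac kd)$ |
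| MCD, wMCD | between $2-18/\sqrt k$ and $5$ | between $2-18/\sqrt k$ and $5$ |
| MCDT | $1$ | $1$ |

Sections 2 and 3 recall the model and define our measures of inefficiency. Section 4 bounds the loss of the worst stable outcome from above and below. Section 5 constructs games in which all stable outcomes are inefficient. Section 6 discusses earlier work, and Section 7 lists the gaps that remain.

## 2 Preliminaries

The following two definitions are due to Lee et al. [12].

**Definition 2.1 (Game).** A *$k$-prize weighted voting game* consists of:

- a set $N=\{1,\dots,n\}$ of players with positive rational weights $w_i$, where we write $w(S)=\sum_{i\in S}w_i$;
- rational prizes $p_1\ge\dots\ge p_k>0$, where $k\le n$;
- a strict total order $\succ$ on $2^N$ such that $w(A)>w(B)$ implies $A\succ B$.

We put $p_j=0$ for $j>k$, and say that $A$ is *ahead of* $B$ if $A\succ B$. The *rank* of a coalition $C$ in a partition $\pi$ of $N$ is one more than the number of coalitions of $\pi$ ahead of it. A coalition of rank $j$ has value $v(C,\pi)=p_j$.

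**Definition 2.2 (Outcome).** An *outcome* is a pair $(\pi,\vec x)$, where $\pi$ is a partition of $N$ and $\vec x$ is a non-negative payoff vector with $x(C)=v(C,\pi)$ for all $C\in\pi$. Here $x(S)=\sum_{i\in S}x_i$.

The *welfare* of an outcome is $x(N)=p_1+\dots+p_{|\pi|}$. As $k\le n$, the largest possible welfare is
$$P=p_1+\dots+p_k,$$
attained when every player is alone. We call $P/x(N)$ the *inefficiency* of the outcome.

## 3 Deviation and Stability Concepts

Let $\mathcal D$ be a non-empty family of disjoint non-empty coalitions. Players who belong to none of them are *residual*. A *completion* of $\mathcal D$ is a partition $\pi'$ of $N$ with $\mathcal D\subseteq\pi'$.

**Definition 3.1 (Deviations [12]).** With respect to an outcome $(\pi,\vec x)$, the family $\mathcal D$ is:

- an *MCD* if $x(C)<v(C,\pi')$ for every completion $\pi'$ and every $C\in\mathcal D$;
- an *SCD* if it is an MCD and $|\mathcal D|=1$;
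- a *wMCD* if, for every completion $\pi'$, we have $x(C)\le v(C,\pi')$ for all $C\in\mathcal D$, with at least one strict inequality;
- an *MCDT* if $\sum_{C\in\mathcal D}x(C)<\sum_{C\in\mathcal D}v(C,\pi')$ for every completion $\pi'$.

To measure the effect of collusion, we add a parameter.

**Definition 3.2 (Bounded collusion).** A *$d$-MCD* is an MCD with $|\mathcal D|\le d$, and a *$d$-wMCD* is a wMCD with $|\mathcal D|\le d$.

The $1$-MCDs are the SCDs. Every coalition in an MCD must win a prize, so the $k$-MCDs are exactly the MCDs.

For each of these concepts $\theta$, an outcome is *$\theta$-stable* if it admits no $\theta$, and the *$\theta$-core* is the set of such outcomes. By definition, wMCD-stability implies MCD-stability, which implies $d$-MCD-stability, which implies SCD-stability. Also, $d$-wMCD-stability implies $d$-MCD-stability.

We say that a coalition $C$ *secures rank $j$* if its rank is at most $j$ in every partition that contains it. In an SCD-stable outcome, such a coalition has $x(C)\ge p_j$.

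**Definition 3.3 (Prices of anarchy and stability).** Consider the games with $k$ prizes and a non-empty $\theta$-core. The *price of anarchy* $\mathrm{PoA}_\theta(k)$ is the supremum, over these games, of the largest inefficiency of a $\theta$-stable outcome. The *price of stability* $\mathrm{PoS}_\theta(k)$ is the supremum, over these games, of the smallest inefficiency of a $\theta$-stable outcome.

With $k$ players and $k$ equal prizes, the outcome in which everyone is alone is stable in every sense above. So both quantities are defined and at least $1$.

**Example 3.4 ([12, Proposition 5.1]).** Let the weights be $(0.45,0.30,0.25)$ and the prizes $(2,1,1)$. The partition $\{\{2,3\},\{1\}\}$ with payoffs $(1,1,1)$ is MCD-stable and has inefficiency $4/3$. In this game the loss is avoidable. The all-singleton outcome pays everyone at least as much, so it is MCD-stable too, and it claims every prize.

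**Remark 1 (Transfers).** If $x(N)<P$, then the family of all singletons is an MCDT. Hence both prices equal $1$ for MCDT, as is implicit in [12, Proposition 5.3].

## 4 The Price of Anarchy

In this section we determine the price of anarchy for every $d$, up to an additive constant.

**Upper bounds:** We control the lower prizes using single coalitions, and the top $d$ prizes using collusion. The first lemma adapts the maximin-share argument that Lee et al. use for uniform prizes [12, Lemma 4.8].

**Lemma 4.1.** *If $(\pi,\vec x)$ is SCD-stable, then $p_j\le x(N)/j$ for all $j\le k$.*

*Proof.* It suffices to find $j$ disjoint coalitions that each secure rank $j$. If $j=n$, the singletons do.

If $j<n$, choose a partition $S_1\succ\dots\succ S_{j+1}$ of $N$ into $j+1$ non-empty sets whose last set is as high as possible in $\succ$. Fix $a\le j$ and suppose that some partition containing $S_a$ has $j$ coalitions ahead of $S_a$. Add all players outside these $j+1$ coalitions to one of the $j$. This gives a partition into $j+1$ sets whose last set is $S_a\succ S_{j+1}$, a contradiction. So $S_1,\dots,S_j$ each secure rank $j$. ∎

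To build a deviation with many coalitions, we must pack players into coalitions whose current payoffs are below the prizes they aim for. The difficulty is that prizes are assigned by weight, which may be unrelated to payoff. We therefore spend two thirds of each coalition's budget on the best-paid players available. The last third buys enough weight to stay ahead of all coalitions with smaller budgets.

**Lemma 4.2.** *Let $1\le d\le k$. If $(\pi,\vec x)$ is $d$-MCD-stable, then*
$$p_1+\dots+p_d\le \tfrac92(\ln 3)\,x(N)<5\,x(N).$$

*Proof.* Number the players so that $x_1\ge\dots\ge x_n$, and fix $\alpha\in[0,1)$. For $j\le d$, let the *budget* $b_j$ be the largest number of the form $3^{\alpha+h}$, $h\in\mathbb Z$, that is strictly smaller than $p_j$. For $d<j\le n$, let $b_j=0$. The budgets are non-increasing, and distinct positive budgets differ by a factor of at least $3$.

We claim that for every $r\in\{0,\dots,n-1\}$ there is a $t\in\{r+1,\dots,n\}$ with
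$$\sum_{i=r+1}^{t}b_i\le3\sum_{i=r+1}^{t}x_i. \tag{1}$$

To prove this, set $U_{r+1}=\{r+1,\dots,n\}$. For $j=r+1,r+2,\dots$, as long as $U_j\neq\emptyset$, do the following.

1. Let $t_j=\min U_j$. If $j>d$ or $x_{t_j}>\frac23b_j$, stop and *fail*.
2. Let $F_j$ be the longest initial segment of $U_j$ with $x(F_j)\le\frac23b_j$.
3. Let $G_j$ be a subset of $U_j\setminus F_j$ of maximum weight subject to $x(G_j)\le\frac13b_j$. It may be empty.
4. Put $C_j=F_j\cup G_j$ and $U_{j+1}=U_j\setminus C_j$.

In each completed round we have $t_j\in F_j$ and $x(C_j)\le b_j$. The numbers $t_j$ are therefore strictly increasing, and $t_j\ge j$.

Suppose that the procedure never fails. It then partitions $\{r+1,\dots,n\}$ into $C_{r+1},\dots,C_J$ with $J\le d$. Take two of these indices $i<j$ with $b_j<b_i$. Then $C_j\subseteq U_i\setminus F_i$ and $x(C_j)\le b_j\le b_i/3$, so $C_j$ was a candidate for $G_i$. As $F_i$ is non-empty,
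$$w(C_j)\le w(G_i)<w(C_i).$$
Now fix $i$, and let $i^*\le J$ be the last index with $b_{i^*}=b_i$. The only coalitions that can be ahead of $C_i$ in a completion are the others among $C_{r+1},\dots,C_{i^*}$ and those formed by the $r$ residual players. So $C_i$ has rank at most $i^*$, and it wins at least $p_{i^*}>b_{i^*}=b_i\ge x(C_i)$. We have found a $d$-MCD, contrary to stability.

Hence the procedure fails in some round $j$. Put $t=t_j$. Under either failure condition, $\frac23b_j\le x_t$. Therefore
$$\tfrac23b_i\le x_t\le x_i\qquad\text{for } j\le i\le t.$$
For $r<i<j$, the initial segment $F_i$ of $U_i$ omits $t\in U_i$. So $F_i\subseteq\{r+1,\dots,t\}$, and some member of $U_i$ comes immediately after $F_i$. That member has index greater than $t_i\ge i$, and it did not fit into $F_i$. Thus
$$\tfrac23b_i\le x(F_i)+x_i\qquad\text{for } r<i<j.$$
The sets $F_i$ are disjoint, so summing these inequalities gives $\frac23\sum_{i=r+1}^tb_i\le2\sum_{i=r+1}^tx_i$. This is (1).

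Apply the claim with $r=0$, then with $r$ equal to the resulting $t$, and continue until $t=n$. Adding the inequalities yields
$$b_1+\dots+b_d\le3\,x(N).$$
Finally, choose $\alpha$ uniformly at random. For each $j\le d$, the number $\log_3(p_j/b_j)$ is uniform on $(0,1]$, so
$$\mathbb E[b_j]=p_j\int_0^13^{-y}\,dy=\frac{2p_j}{3\ln3}.$$
Taking expectations proves the lemma. ∎

**Theorem 4.3 (Upper bound).** *For all $1\le d\le k$, every $d$-MCD-stable outcome has inefficiency at most $\ln(k/d)+5$. In particular, MCD-stable and wMCD-stable outcomes have inefficiency at most $5$. SCD-stable outcomes have inefficiency at most $\ln k+1$.*

*Proof.* By the two lemmas,
$$\frac{P}{x(N)}\le5+\sum_{j=d+1}^k\frac1j\le5+\ln\frac kd.$$
The second statement is the case $d=k$. The third follows by summing Lemma 4.1 over all $j$. ∎

**Lower bounds:** A few deviating coalitions either have many members, or leave enough residual players to push them down the ranking. The next lemma makes this precise.

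**Lemma 4.4 (Crowding out).** *Let $Z$ be a set of $z$ players of equal weight, and let $\mathcal D$ be a non-empty family of at most $d$ disjoint non-empty subsets of $Z$. There are a coalition $C\in\mathcal D$ and a completion, with all players outside $Z$ alone, in which the rank $j$ of $C$ satisfies*
$$|C|>\frac z{j+d}-1.$$

*Proof.* Let $C\in\mathcal D$ have the most members, say $s$. At least $z-ds$ players of $Z$ are residual. Let them form as many coalitions of $s+1$ players as possible, and leave all other residual players alone. These new coalitions are ahead of $C$, so $j>(z-ds)/(s+1)$. Hence $(j+d)(s+1)>z$. ∎

**Theorem 4.5 (Price of anarchy).** *For all $1\le d\le k$,*
$$\ln\frac kd-1\ \le\ \mathrm{PoA}_{d\text{-wMCD}}(k)\ \le\ \mathrm{PoA}_{d\text{-MCD}}(k)\ \le\ \ln\frac kd+5.$$
*The lower bound holds for games with equal weights, under every tie-breaking order.*

*Proof.* Only the first inequality remains to be proved, and we may assume $\ln(k/d)>2$. Take $n=40k$ players of weight $1$, and let
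$$q_j=\left\lfloor\frac n{j+d}\right\rfloor-1\qquad(1\le j\le k).$$
These are non-increasing positive integers, and
$$\sum_{j=1}^kq_j\ \ge\ n\ln\frac{k+d+1}{d+1}-2k\ \ge\ n\Big(\ln\frac kd-\ln2-\frac1{20}\Big)\ \ge\ n\Big(\ln\frac kd-\frac34\Big)\ >\ n.$$

We lower the first few terms so that a prefix sums to exactly $n$. Let $m$ be the least index with $q_1+\dots+q_m\ge n$. Since $q_1+q_2<n/2+n/3$, we have $m\ge3$. The prefix therefore exceeds $n$ by less than $q_m<n/4$. Repeatedly subtract $1$ from the last entry that is greater than $q_m$, until the first $m$ entries sum to $n$. This is possible because $mq_m<n$, and it keeps the sequence non-increasing.

Let the resulting numbers be the prizes. Then $p_j\le q_j$ for all $j\le k$, and $P\ge n(\ln(k/d)-1)$.

Partition the players into coalitions of sizes $p_1,\dots,p_m$. However ties are broken, each coalition wins a prize equal to its size. So paying $1$ to every player gives an outcome of welfare $n$.

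Given a family of at most $d$ deviating coalitions, apply Lemma 4.4 with $Z=N$. If the resulting rank $j$ is at most $k$, then
$$x(C)=|C|>\frac n{j+d}-1\ge p_j.$$
Otherwise $x(C)>0=p_j$. In both cases $C$ is strictly worse off in some completion, so the outcome is $d$-wMCD-stable. ∎

## 5 The Price of Stability

Theorem 4.5 concerns one badly chosen outcome. As Example 3.4 shows, the same game may also have good stable outcomes. We now construct games in which it does not.

**A logarithmic loss in every stable outcome:** The game below has many tiny players, who could collect a long tail of prizes by splitting up. A fixed group of $37$ other players prevents this. Stability forces eleven of the lighter ones to win first prize together, and they are heavy enough to do so only if every tiny player joins them.

**Definition 5.1 (The game $G_{k,d}$).** Let $k\ge28$ and $1\le d\le k$. Put $z=12k$ and $\eta=1/(15z)$. The game has:

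- $14$ *heavy* players of weight $11+\frac1{15}-\frac\eta2$;
- $23$ *light* players of weight $1$;
- $z$ *tiny* players of weight $\eta$, who together weigh $\frac1{15}$.

The tie-breaking order is arbitrary, and the prizes are
$$p_1=281,\qquad p_2=\dots=p_{16}=32,\qquad p_{17}=\dots=p_{27}=25,\qquad p_j=\frac5{j+d}\quad(28\le j\le k).$$

The first prize is chosen so that $281=8\cdot32+25=11\cdot25+6$.

The *base weight* of a coalition with $a$ heavy and $b$ light players is $11a+b$. The true weight is at least the base weight and exceeds it by less than $1$. So a coalition of larger base weight is always ahead. The base weight of $N$ is $177$.

**Lemma 5.2.** *In every SCD-stable outcome of $G_{k,d}$, the first coalition consists of eleven light players and all tiny players, and the other $26$ players are alone. The welfare is therefore $1036$.*

*Proof.* Let $(\pi,\vec x)$ be SCD-stable. Let $T$ be its first coalition, and suppose that $T$ has $a$ heavy and $b$ light players.

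We first bound the payoffs of the heavy players. A coalition ahead of a lone heavy player must contain another heavy player or at least eleven light players. At most $13+2=15$ disjoint coalitions can do so. Each heavy player therefore secures rank $16$ and is paid at least $32$. It follows that heavy players outside $T$ are paid exactly $32$, and that $a\le8$.

We next bound the payoffs of the light players. Any eight heavy players and one light player have base weight $89>177/2$. They secure rank $1$, so together they are paid at least $281$. The eight worst-paid heavy players receive in total:

- exactly $256$, if $a\le6$;
- at most $7\cdot32+281/7<265$, if $a=7$;
- at most $6\cdot32+2\cdot281/8<265$, if $a=8$.

Hence every light player is paid more than $16$, and at least $25$ if $a\le6$.

All $37$ heavy and light players are thus paid more than $16$. None of them is in a coalition of rank $28$ or more, and each coalition of rank $2,\dots,27$ contains at most one of them. Consequently $a+b\ge37-26=11$.

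If $a\ge7$, then
$$x(T)\ge32a+16b=16a+16(a+b)\ge288>281,$$
which is impossible. So $a\le6$, and
$$281=x(T)\ge32a+25b=7a+25(a+b).$$
Together with $a+b\ge11$, this forces $a=0$ and $b=11$.

If $T$ missed a tiny player, its weight would be at most $11+\frac1{15}-\eta$. This is less than the weight of one heavy player, so $T$ would not be first. Thus $T$ contains all tiny players, and the remaining $26$ players are alone. The welfare is $281+15\cdot32+11\cdot25=1036$. ∎

**Lemma 5.3.** *The game $G_{k,d}$ has a $d$-MCD-stable outcome.*

*Proof.* Take a partition of the form in Lemma 5.2. Its one non-singleton coalition weighs $11+\frac1{15}$ and is first. Pay $25$ to each of its light members and $6/z$ to each tiny player. Every heavy player then receives $32$, and every light player receives at least $25$.

Suppose that $\mathcal D$ is a $d$-MCD. Its coalitions are of three types.

- Type I contains a heavy player or at least two light players. It is paid at least $32$, so it must be first in every completion.
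- Type II contains exactly one light player and no heavy player. It is paid at least $25$, so it must have rank at most $16$ in every completion.
- Type III contains only tiny players.

There is at most one coalition of type I. Let it have $a$ heavy and $b$ light players, with $a=b=0$ if there is none. Since $32a+25b<281$, we have $a\le8$ and $a+b\le11$. Hence $2a+b\le19$.

Suppose that there are $e\ge1$ coalitions of type II. Let the residual light players form as many pairs as possible, and leave the other residual players alone. The last coalition of type II is behind the lone heavy players, the pairs, and the other coalitions of type II. The number of these is
$$(14-a)+\left\lfloor\frac{23-b-e}2\right\rfloor+(e-1)\ \ge\ 14+\left\lfloor\frac{22-2a-b}2\right\rfloor.$$
If there is no coalition of type I, the right-hand side is $25$. If there is one, the right-hand side is at least $15$, and that coalition is ahead as well. Either way the rank is at least $17$, a contradiction. So type II does not occur.

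Suppose that type I occurs. If $a=8$, then $b=0$. If $a\le7$, then $11a+b=10a+(a+b)\le81$. So its base weight is at most $88$. All other heavy and light players are residual, and together they have base weight at least $89$. They can merge and get ahead of it, a contradiction.

So all coalitions in $\mathcal D$ are of type III. Apply Lemma 4.4 to the set of tiny players, obtaining $C\in\mathcal D$ and a rank $j$. The $37$ heavy and light singletons are ahead of $C$, so $j\ge38$. If $j>k$, then $C$ wins nothing. If $j\le k$, then $6/z=1/(2k)\le1/(j+d)$, and
$$x(C)=\frac{6|C|}z>\frac6{j+d}-\frac6z\ge\frac5{j+d}=p_j.$$
In neither case does $C$ gain, which is the final contradiction. ∎

**Theorem 5.4 (Price of stability).** *For all $1\le d\le k$,*
$$\max\Big\{1,\ \frac1{208}\ln\frac kd\Big\}\ \le\ \mathrm{PoS}_{d\text{-MCD}}(k)\ \le\ \ln\frac kd+5.$$
*In particular, $\mathrm{PoS}_{\mathrm{SCD}}(k)=\Theta(\log k)$ as $k\to\infty$.*

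*Proof.* The upper bound follows from Theorem 4.3, and the lower bound is trivial for $k<28$. For $k\ge28$, the $d$-MCD-core of $G_{k,d}$ is non-empty by Lemma 5.3. All its outcomes have welfare $1036$ by Lemma 5.2. On the other hand,
$$P=1036+\sum_{j=28}^k\frac5{j+d}\ \ge\ 1036+5\ln\frac{k+d+1}{d+28}\ \ge\ 1036+5\ln\frac k{29d}\ \ge\ 5\ln\frac kd.$$
The result follows since $1036/5<208$. ∎

**Remark 2 (Pareto optimality).** A Pareto improvement of an SCD-stable outcome is again SCD-stable and has larger welfare. By Lemma 5.2, every SCD-stable outcome of $G_{k,d}$ is therefore Pareto-optimal. So requiring Pareto optimality in addition to SCD-stability does not remove the logarithmic loss.

Lee et al. separate SCD-stability from MCD-stability using a specially chosen tie-breaking order [12, Proposition 3.6]. Our bounds give a separation that needs no such choice and concerns the existence of stable outcomes.

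**Corollary 5.5.** *For every $d$ there are weights and prizes such that, under every tie-breaking order, the $d$-MCD-core is non-empty and the MCD-core is empty.*

*Proof.* For large $k$, every SCD-stable outcome of $G_{k,d}$ has inefficiency greater than $5$. By Theorem 4.3, none of them is MCD-stable. Lemma 5.3 completes the proof. ∎

**Losing half under weak deviations:** Stability against wMCDs is the strongest concept of [12] that does not use transfers, and it implies Pareto optimality [12, Proposition 5.2]. We show that it can still force almost half of the prize money to go unclaimed.

Coalitions that merely break even may join a wMCD, so we need a way to keep players out of it. We use slightly lighter players, called guards, who hold strictly decreasing prizes. Any attempt to gain risks pushing guards down the ranking. Those guards must then be residual, and the residual players are numerous enough to defeat the attempt.

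**Theorem 5.6 (Unlimited collusion).** *For $\theta\in\{\mathrm{MCD},\mathrm{wMCD}\}$ and every $k$,*
$$2-\frac{18}{\sqrt k}\ \le\ \mathrm{PoS}_\theta(k)\ \le\ \mathrm{PoA}_\theta(k)\ \le\ 5.$$

*Proof.* The upper bound is in Theorem 4.3, and the lower bound is trivial for $k\le324$. For $k>324$, we construct a game that has a wMCD-stable outcome, and in which every SCD-stable outcome has inefficiency at least $2-18/\sqrt k$. This proves the bound for both concepts.

*The game.* Let $t$ be the least positive integer with $3t^2+4t\ge k$. Then $t\ge10$ and $k\ge3t^2-2t$. Put $m=3t$, $u=4t$ and $n=mt+u$. Note that
$$m+u\le k\le n<(m+1)(t+1). \tag{2}$$
There are $mt$ *regular* players of weight $1$, and $u$ *guards* $g_1,\dots,g_u$, where $g_j$ has weight $1-j/n^2$. Every coalition $C$ satisfies $|C|-1<w(C)\le|C|$, so a coalition with more members is always ahead. The tie-breaking order is arbitrary. The prizes are
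$$p_1=\dots=p_m=t,\qquad p_{m+j}=2-\frac j{2u}\quad(1\le j\le u),\qquad p_j=1-\frac1t\quad(m+u<j\le k).$$

*Every SCD-stable outcome is inefficient.* By (2), any $t+1$ players secure rank $m$, so they are paid at least $t$ in total. If $t+1$ coalitions had rank greater than $m+u$, then one member from each would together be paid at most $(t+1)(1-1/t)<t$. So there are at most $t$ such coalitions, and
$$x(N)\le mt+2u+t=3t^2+9t.$$
On the other hand,
$$P\ge mt+(k-m)\Big(1-\frac1t\Big)\ge3t^2+(3t-5)(t-1)\ge6t^2-8t.$$
As $k\le4t^2$, the inefficiency is at least
$$\frac{6t-8}{3t+9}\ge2-\frac9t\ge2-\frac{18}{\sqrt k}.$$

*A wMCD-stable outcome.* Split the regular players into $m$ coalitions of $t$ members, and leave the guards alone. Pay $1$ to each regular player. Guard $g_j$ has rank $m+j$ and receives $p_{m+j}\in[\frac32,2)$.

Suppose that $\mathcal D$ is a wMCD. Every player is paid at least $1$, so each coalition of $\mathcal D$ has rank at most $m+u$ in every completion. Call a coalition of $\mathcal D$ with two or more members a *team*. A team is paid at least $2$, so it has rank at most $m$ in every completion. It is therefore paid at most $t$ and has at most $t$ members.

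Let there be $m-f$ teams, where $f\ge0$. Let $i$ be the number of guards in teams, and $\ell$ the number of regular players outside teams. Adding the payoffs of the teams gives $(mt-\ell)+\frac32i\le(m-f)t$, that is,
$$\ell\ge ft+\tfrac32i. \tag{3}$$

Consider the completion $\pi_0$ in which everyone outside the teams is alone. If $\ell=0$, then $f=i=0$, and each team consists of $t$ regular players. Every coalition of $\pi_0$ then wins exactly its current payoff, contrary to the definition of a wMCD. So $\ell\ge1$, and with (3) this gives $\ell>f+i$.

In $\pi_0$, a guard $g_j$ outside the teams is behind $m-f$ teams, $\ell$ regular players and at least $j-1-i$ guards. Its rank is at least $m+j+(\ell-f-i)>m+j$, so it wins less than its current payoff. Hence all guards outside the teams are residual. Writing $\rho$ for the number of residual players and $e$ for the number of singletons in $\mathcal D$, we obtain
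$$\rho\ge u-i\qquad\text{and}\qquad\rho+e=\ell+u-i. \tag{4}$$

*Case 1: $e=0$.* Some team must gain strictly, so it is paid less than $t$ and has at most $t-1$ members. The last team in the order $\succ$ then also has at most $t-1$ members. By (3) and (4), $\rho\ge ft+u\ge(f+1)t$. The residual players can thus form $f+1$ coalitions of $t$ members. The last team then has rank at least $(m-f)+(f+1)>m$, a contradiction.

*Case 2: $e\ge1$.* Let the residual players form $\lfloor\rho/2\rfloor$ pairs. The last singleton of $\mathcal D$ must still have rank at most $m+u$, so
$$(m-f)+\lfloor\rho/2\rfloor+e\le m+u.$$
Eliminating $e$ by (4) and then using (3) gives
$$\lceil\rho/2\rceil\ge\ell-i-f\ge f(t-1)+\frac i2.$$
Hence $\rho\ge2f(t-1)+i-1$. Adding twice this inequality to $\rho\ge4t-i$ yields
$$3\rho\ \ge\ 4f(t-1)+4t-2\ \ge\ 4(f+1)(t-1)\ \ge\ 3(f+1)(t+1),$$
where the last step uses $t\ge7$.

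So the residual players can also form $f+1$ coalitions of $t+1$ members. By (2) this implies $f<m$, so there is at least one team. The new coalitions are ahead of every team, and the last team has rank at least $(m-f)+(f+1)>m$. This is again a contradiction, so the outcome is wMCD-stable. ∎

## 6 Related Work

**Efficiency in $k$-prize games:** The closest work is that of Lee et al. [12], to whom the model and the four deviation concepts are due. To our knowledge, the ratio $4/3$ in their example is the only previous lower bound on the price of anarchy of these games, and no non-trivial bound on the price of stability was known. Theorems 4.5 and 5.4 strengthen their Proposition 5.1, and Theorem 5.6 limits how far their Proposition 5.2 can be strengthened.

**Games with externalities:** The SCD-core is an instance of the $\alpha$-core of Aumann and Peleg [5]. Hafalir [8] and Kóczy [10] study the relation between stability and efficiency in general partition function games, and the latter allows deviators to form several coalitions. Piccione and Razin [13] study stable social orders in a related model, where coalitions are ranked by power.

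**Prices of anarchy and stability:** These measures go back to Koutsoupias and Papadimitriou [11] and Anshelevich et al. [3]. Andelman, Feldman and Mansour [2] study the price of anarchy under deviations by groups of bounded size. Bounds in terms of group size are also known for coordination games [4] and hedonic games [1]. Our parameter $d$ instead limits the number of deviating coalitions and leaves their sizes unrestricted.

**Techniques:** Lemma 4.1 uses maximin shares [6] in the way that [12] does. The sets $F_j$ in Lemma 4.2 follow the next-fit rule of bin packing [9], applied in decreasing order. Rounding to a randomly shifted geometric scale is a standard device; see [7].

## 7 Conclusions

The worst-case loss of welfare in a stable outcome depends on the ratio of the number of prizes to the number of coalitions that can collude. For deviations in which every coalition must gain, it is of order $1+\log(k/d)$ for both the worst and the best stable outcome. Unlimited collusion guarantees a fifth of the prize money. Without transfers between coalitions, it cannot guarantee any fixed fraction above a half.

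Three gaps remain. The worst-case constants for MCD and wMCD lie between $2$ and $5$, and we do not know their values or whether they coincide. The factor $1/208$ in Theorem 5.4 has not been optimised, and the leading constant of the price of stability is open. Finally, Lemma 5.3 uses the requirement that all deviating coalitions gain strictly, so it does not determine the price of stability for $d$-wMCDs when $d\ge2$ is much smaller than $k$.
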